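# GENERIC CONTINUITY AND UNIFORM STABILITY OF OPTIMAL CONTROLS FOR SEMILINEAR ELLIPTIC PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of a semilinear Poisson equation is studied in dimensions two and three, with smooth data, a quadratic control cost, a pointwise upper bound on the state, and no bounds on the control. For a residual and prevalent set of targets, every stationary control is shown to be continuous, and stable in the maximum norm under $L^2$-perturbations of the target. No second-order condition and no assumption on the shape of the active set is needed. An individual stationary control has this stability if and only if the Hessian of the slack has rank at most one on the active set. Second-order sufficient conditions do not imply it. As consequences, local minimizers in the senses of $L^\infty$ and $L^2$ coincide for generic targets, and the solution of the three-dimensional biharmonic obstacle problem with a smooth obstacle is of class $C^2$ for generic loads.

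**Key words.** optimal control, pointwise state constraints, stability, two-norm discrepancy, generic regularity, biharmonic obstacle problem

**AMS subject classifications.** 49K20, 49K40, 49N60, 35R35

**1. Introduction.** We determine when the optimal controls of a class of state-constrained elliptic problems are stable in the maximum norm. They can be unstable even if the problem is strictly convex and the data are smooth. Our main result is that they are stable, and continuous, for generic targets in dimensions two and three.

The question comes from the second-order theory of Casas, de los Reyes and Tröltzsch [5]. Their main theorem gives quadratic growth in an $L^\infty$-ball around a stationary control. For a quadratic control cost, they enlarge this ball to one in $L^2$. A principal purpose of such conditions is to ensure that local minimizers survive perturbations. However, the growth is measured in $L^2$. It does not tell us whether the perturbed minimizers stay in the $L^\infty$-ball, or whether inactive control bounds remain inactive. Later second-order conditions, such as those in [4], [6] and [9], concern other equations, cones or curvature terms.

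With control constraints alone, stability in $L^\infty$ follows from the regularity of the adjoint state [15]. For ordinary differential equations with first-order state constraints, it follows from a Lipschitz bound on the controls [10]. In the elliptic state-constrained case, the adjoint state is the potential of a measure, and neither argument applies. The stability estimates of Griesse [13] measure the control in $L^2$.

Even the continuity of the control is delicate. Casas and Tröltzsch [8] proved Lipschitz continuity when the active set is finite. For general active sets, Casas, Mateos and Vexler [7] obtained controls in $H^1\cap L^\infty$. The closest earlier work concerns the biharmonic obstacle problem, in which the Laplacian of the solution plays the role of the control. Frehse [12] showed that second derivatives are locally bounded. Caffarelli and Friedman [3] proved their continuity in dimension two; see also [1]. We know of no published continuity theorem in dimension three without structural assumptions on the solution.

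We consider a semilinear Poisson equation with smooth data, a quadratic control cost, an upper bound on the state, and no control bounds. In this setting we prove the following.

- A stationary control is stable in $L^\infty$ exactly when the Hessian of the slack has rank at most one on the active set (Theorem 4.1).
- Outside a meager and shy set of targets, *every* stationary control satisfies this rank condition and strict complementarity (Theorem 5.1). The problem need not be convex.
- For such targets, the two notions of local minimizer used in [5] coincide, and strict local minimizers persist in $L^\infty$ (Corollary 4.3).

The stability statements are qualitative. We claim neither a rate nor that the set of good targets is open.

Theorem 5.1 is in the spirit of the generic regularity conjectured by Schaeffer [18] for the classical obstacle problem and proved in low dimensions by Monneau [17] and by Figalli, Ros-Oton and Serra [11]. From these papers we take the idea of studying the singular points of a one-parameter family of solutions simultaneously. Their proofs rely on the comparison principle, which is not available for our fourth-order optimality system. We replace it by an energy estimate whose test functions are built from the gradient of the slack (Proposition 5.6). This estimate is the main new ingredient.

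Sections 2 and 3 contain the setting and the first-order theory. Section 4 treats uniform stability, and Section 5 contains the genericity theorem.

**2. Problem statement.** Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary $\Gamma$. The state $y_u$ solves
$$-\Delta y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$
For $p\in L^2(\Omega)$ we study
$$(\mathrm P_p)\quad\begin{cases}\displaystyle\min J_p(u)=\int_\Omega\Big(L(x,y_u)-p\,y_u+\tfrac12u^2\Big)\,dx\\[2mm] \text{subject to } u\in L^2(\Omega),\quad y_u(x)\le\psi(x)\ \ \forall x\in\bar\Omega.\end{cases}$$
The following assumptions hold throughout.

**(A1)** $n\in\{2,3\}$ and $\Gamma$ is of class $C^\infty$.

**(A2)** $f,L\in C^\infty(\bar\Omega\times\mathbb R)$ and $f_y\ge0$.

**(A3)** $\psi\in C^\infty(\bar\Omega)$ and $\psi>0$ on $\Gamma$.

For $L=y^2/2$, the function $p$ is the desired state, so we call it the *target*. Any positive weight in front of $u^2$ can be removed by division.

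Let $X=H^2(\Omega)\cap H_0^1(\Omega)$ with $\|z\|_X=\|\Delta z\|_{L^2}$. This space embeds continuously into $C^{0,1/2}(\bar\Omega)\cap W^{1,6}(\Omega)$ and compactly into $C(\bar\Omega)$. The mapping $u\mapsto y_u$ is a homeomorphism from $L^2(\Omega)$ onto $X$, and it preserves boundedness in both directions. We may therefore use the state as the variable. With $(\cdot,\cdot)$ the inner product of $L^2(\Omega)$,
$$J_p(u)=I(y_u)-(p,y_u),\qquad I(y)=\int_\Omega\Big(L(x,y)+\tfrac12\big(-\Delta y+f(x,y)\big)^2\Big)dx.$$
The functional $I$ is of class $C^2$ and weakly lower semicontinuous on $X$.

For $q\in\{2,\infty\}$, a feasible $\bar u\in L^q(\Omega)$ is an *$L^q$-local minimizer* if it minimizes $J_p$ among the feasible controls in some $L^q$-ball around $\bar u$. It is *strict* if it is the only minimizer in such a ball.

**3. First-order optimality conditions.** Given a feasible state $y$ with control $u$, we denote the slack by $s=\psi-y$ and the active set by $K_0=\{s=0\}$. The pair $(p,y)$ is *stationary* if there is a measure $\mu\ge0$ supported in $K_0$ such that
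$$I'(y)z-(p,z)+\int z\,d\mu=0\qquad\forall z\in X. \tag{3.1}$$
The measure $\mu$ is unique. Condition (3.1) is equivalent to the variational inequality for $I-(p,\cdot)$ on the convex set $\{y\le\psi\}$. It is also the optimality system of [5], with adjoint state $-u$.

Local minimizers of both kinds are stationary. For $q=2$ this follows from the variational inequality. For $q=\infty$ it follows from [5, Theorem 3.1], applied with the bounds $\bar u\pm1$. The linearized Slater condition holds with $u_0=\bar u-1$, by the strong maximum principle.

Let $\mathcal S_M$ be the set of stationary pairs with $\|p\|_{L^2}\le M$ and $\|y\|_X\le M$. Let $\mathcal S_M^\infty$ be its subset on which also $\|p\|_{L^\infty}\le M$. By (A3), all active sets occurring in $\mathcal S_M$ lie in one compact set $\Omega_M\subset\Omega$. Testing (3.1) with a cutoff function shows that the total masses of the multipliers are uniformly bounded.

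LEMMA 3.1. *For every $M$ there are a finite-dimensional space $V\subset C_c^\infty(\Omega)$ and a positive multiple $Q$ of the $L^2$-orthogonal projection onto $V$ such that*
$$I''(y)z^2+(Qz,z)\ge\tfrac14\|z\|_X^2\qquad\text{for }\|y\|_X\le M,\ z\in X. \tag{3.2}$$
*For $(p,y)\in\mathcal S_M$ put $p^\sharp=p+Qy$. Any two pairs in $\mathcal S_M$ satisfy*
$$\tfrac14\|\tilde y-y\|_X^2+\int s\,d\tilde\mu+\int\tilde s\,d\mu\le(\tilde p^\sharp-p^\sharp,\tilde y-y). \tag{3.3}$$
*In particular, if $\|\tilde p^\sharp-p^\sharp\|_{X^*}\le\delta$, then*
$$\|\tilde y-y\|_X+\|\tilde\mu-\mu\|_{X^*}\le C\delta,\qquad\int s\,d\tilde\mu\le C\delta^2. \tag{3.4}$$

*Proof.* For $\|y\|_X\le M$ we have
$$I''(y)z^2=\int_\Omega\big((-\Delta z+f_yz)^2+(L_{yy}+uf_{yy})z^2\big)dx\ge\tfrac12\|z\|_X^2-C\|z\|_{L^\infty}^2.$$
Choose increasing finite-dimensional spaces $V_k\subset C_c^\infty(\Omega)$ with dense union in $L^2(\Omega)$, and let $\Pi_k$ be the associated projections. Suppose that (3.2) fails for every $Q=k\Pi_k$. Then there is a sequence $z_k$, bounded in $X$, with $\|z_k\|_{L^\infty}=1$ and $\Pi_kz_k\to0$. A subsequence converges uniformly to a nonzero function orthogonal to all $V_k$, which is impossible.

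To obtain (3.3), subtract the two equations (3.1), test with $\tilde y-y=s-\tilde s$, and use (3.2). Then (3.4) follows from (3.3) and (3.1). ∎

We use two consequences of this lemma.

*Compactness.* Let $(p_k,y_k)\in\mathcal S_M$ and $p_k\to p$ in $L^2(\Omega)$. A subsequence of $Qy_k$ converges. By (3.4), along this subsequence $y_k$ converges in $X$ to a state $y$ with $(p,y)\in\mathcal S_M$, and $\mu_k\to\mu$ weakly\*.

*Local parametrization.* Let $(p,\bar y)$ be stationary, and choose $M>\|p\|_{L^2}+\|\bar y\|_X$. For $\pi\in L^2(\Omega)$ define
$$Y(\pi)=\operatorname{argmin}\big\{I(y)+\tfrac12(Qy,y)-(\pi,y):\ y\le\psi,\ \|y\|_X\le M\big\}. \tag{3.5}$$
By strong convexity, $Y$ is Lipschitz continuous and $Y(p^\sharp)=\bar y$. For $\pi$ near $p^\sharp$ the norm bound is inactive, so $(\pi-QY(\pi),Y(\pi))\in\mathcal S_M$. This is a variant of Minty's parametrization [16].

We next represent the slack as a potential, following [12] and [3]. Equation (3.1) gives
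$$\Delta^2s=\mu-p+F(y),\qquad F(y)=\Delta^2\psi-\Delta[f(\cdot,y)]+f_yu+L_y.$$
The mapping $F:X\to L^2(\Omega)$ is Lipschitz on bounded sets.

If $n=3$, put $\nu=\mu/8\pi$. If $n=2$, extend all functions independently of $x_3$ to $\Omega\times(-1,1)$, identify $\Omega$ with $\Omega\times\{0\}$, and let $8\pi\nu$ be the product of $\mu$ with Lebesgue measure on $[-1,1]$. Since $\Delta^2|x|=-8\pi\delta_0$ in $\mathbb R^3$, in both cases
$$s=b-P,\qquad P(x)=\int|x-\xi|\,d\nu(\xi),\qquad\Delta^2b=F(y)-p. \tag{3.6}$$
By interior estimates and the embedding $H^4\subset C^2$, the function $b$ is locally bounded in $C^2$, uniformly on $\mathcal S_M$. It also depends continuously on $(p,y)\in L^2(\Omega)\times X$ in the local $C^2$ topology.

The Hessian of $|\xi|$ is $\Phi(\xi)=|\xi|^{-1}(\mathrm{Id}-\xi\xi^T/|\xi|^2)$. It satisfies
$$0\le\Phi\le\tfrac12(\operatorname{tr}\Phi)\,\mathrm{Id},\qquad\operatorname{tr}\Phi(\xi)=2/|\xi|. \tag{3.7}$$
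Define
$$U(x)=\int\frac{d\nu(\xi)}{|x-\xi|},\qquad H(x)=D^2b(x)-\int\Phi(x-\xi)\,d\nu(\xi).$$
We fix $\gamma=3/4$ for the rest of the paper.

LEMMA 3.2. *The functions $U$ are bounded in $\Omega$, uniformly on $\mathcal S_M$. At every $x\in\Omega$,*
$$s(x+h)=s(x)+\nabla s(x)\cdot h+\tfrac12h^TH(x)h+o(|h|^2). \tag{3.8}$$
*The slacks are locally bounded in $C^{1,1}$, uniformly on $\mathcal S_M$, and $D^2s=H$ almost everywhere. On $\mathcal S_M^\infty$, the functions $b$ are locally uniformly bounded in $C^{3,\gamma}$.*

*Proof.* At $x\in K_0$ the second differences of $s$ are nonnegative. Those of $|\cdot-\xi|$ are nonnegative everywhere. Fatou's lemma, applied in the three coordinate directions, gives $2U(x)\le\Delta b(x)$.

For arbitrary $x$, let $x^\circ$ be a nearest point of $\operatorname{supp}\nu$. Then
$$|x^\circ-\xi|\le2|x-\xi|\qquad\forall\xi\in\operatorname{supp}\nu, \tag{3.9}$$
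so $U(x)\le2U(x^\circ)\le C$.

The inequalities
$$0\le|\xi+h|-|\xi|-\frac{h\cdot\xi}{|\xi|}\le\frac{|h|^2}{2|\xi|}$$
give the $C^{1,1}$ bound and, by dominated convergence, (3.8). Consequently $F(y)$ is locally bounded. If $p$ is bounded, interior $W^{4,q}$ estimates in (3.6) give the last assertion. ∎

We call $H$ the *Hessian of the slack* and denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\lambda_3$. For $n=2$, its third row and column vanish. On $K_0$ we have $\nabla s=0$ and $H\ge0$. Moreover,
$$x\in K_0,\quad\operatorname{rank}H(x)=n\quad\Longrightarrow\quad x\notin\operatorname{supp}\mu. \tag{3.10}$$
Indeed, such a point is isolated in $K_0$ by (3.8), and $U(x)<\infty$ excludes an atom.

We always use the representative $u=\operatorname{tr}H-\Delta\psi+f(\cdot,y)$ of the control. By (3.8), it is the pointwise limit of its mollifications. Hence $|\tilde u(x)-u(x)|\le\|\tilde u-u\|_{L^\infty}$ at every point.

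LEMMA 3.3. *Let stationary pairs $(p_k,y_k)$ converge to $(p,y)$ in $L^2(\Omega)\times X$, and let $x_k\to x\in\Omega$. Along a subsequence, $H_k(x_k)\to H(x)-Z$, where*
$$0\le Z\le\tfrac12(\operatorname{tr}Z)\,\mathrm{Id},\qquad\operatorname{tr}Z=2\lim_{\rho\to0}\lim_{k\to\infty}\int\frac{\zeta_\rho(\xi)}{|x_k-\xi|}\,d\nu_k(\xi). \tag{3.11}$$
*Here $0\le\zeta_\rho\le1$ is continuous, equals one on $B_{\rho/2}(x)$, and vanishes outside $B_\rho(x)$.*

*Proof.* Choose a subsequence along which the bounded matrices $H_k(x_k)$ converge. Split the integral defining them by means of $\zeta_\rho$. The outer part converges by weak\* convergence. Hence the inner part converges too, and its limit lies in the closed convex cone described by the inequalities in (3.7). Now let $\rho\to0$ and use $U(x)<\infty$. ∎

**4. Uniform stability.** A stationary pair $(p,\bar y)$ with control $\bar u$ is called *uniformly stable* if
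$$\|u_k-\bar u\|_{L^\infty(\Omega)}\to0$$
for every sequence of stationary pairs $(p_k,y_k)$ such that $p_k\to p$ strongly and $u_k\rightharpoonup\bar u$ weakly in $L^2(\Omega)$. The relevant condition is
$$\operatorname{rank}H(x)\le1\qquad\forall x\in K_0. \tag{4.1}$$

THEOREM 4.1. *Let $p\in L^\infty(\Omega)$ and let $(p,\bar y)$ be stationary.*

(i) *If (4.1) holds, then $\bar u\in C(\bar\Omega)$, $\bar y\in C^2(\Omega)$, and the pair is uniformly stable.*

(ii) *If $\lambda_2(x_0)>0$ for some $x_0\in K_0$, then there are stationary pairs $(p_k,y_k)$ with $p_k-p\to0$ in $C^\infty(\bar\Omega)$, $u_k\to\bar u$ in $L^2(\Omega)$, and*
$$\liminf_{k\to\infty}\|u_k-\bar u\|_{L^\infty(\Omega)}\ge\lambda_2(x_0).$$

REMARK 4.2. Second-order sufficient conditions do not imply (4.1). Let $0\in\Omega$, $f=0$, $L=y^2/2$ and $\psi=1$. Choose $\bar y\in C_c^\infty(\Omega)$ with $\bar y\le1$ and $\bar y=1-x_1^2-x_2^2$ near the origin. For $p=\Delta^2\bar y+\bar y$, this state is optimal with $\mu=0$. The second derivative of the Lagrangian is coercive on all of $L^2(\Omega)$, but $\lambda_2(0)=2$. Thus arbitrarily small smooth changes of the target move the unique optimal control by a fixed amount in $L^\infty(\Omega)$.

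*Proof of Theorem 4.1(i).* Take a sequence as in the definition. By compactness, $y_k\to\bar y$ in $X$. Let $x_k\to x\in\Omega$. We show that every matrix $Z$ obtained from Lemma 3.3 vanishes.

Suppose first that $x_k\in\operatorname{supp}\nu_k$. Then $x\in K_0$ and $0\le Z\le H(x)$, so $Z$ has rank at most one. Its largest eigenvalue therefore equals its trace, and (3.11) forces $Z=0$.

In general, pass to a subsequence and distinguish two cases. If $x_k$ stays away from $\operatorname{supp}\nu_k$, then $Z=0$ by (3.11). Otherwise the nearest points $x_k^\circ\in\operatorname{supp}\nu_k$ converge to $x$. By (3.9), $\operatorname{tr}Z$ is at most twice the corresponding trace for $x_k^\circ$, which is zero.

Thus $H_k(x_k)\to H(x)$ whenever $x_k\to x$. The constant sequence of pairs shows that $H$ is continuous. It follows that $H_k\to H$ locally uniformly in $\Omega$.

It remains to consider a neighborhood of $\Gamma$. By (3.1), $u_k$ is the sum of a function converging in $X$ and the Green potential of $-\mu_k$. The measures $\mu_k$ converge weakly\* and are supported in $\Omega_M$. Hence their Green potentials are continuous and converge uniformly near $\Gamma$. ∎

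Part (ii) is proved in Section 5.4. The next result is of the type obtained by Brezis and Nirenberg [2] for unconstrained functionals.

COROLLARY 4.3. *Let $p\in L^\infty(\Omega)$, and let $\bar u$ be an $L^\infty$-local minimizer of $(\mathrm P_p)$ satisfying (4.1). Then $\bar u$ is an $L^2$-local minimizer.*

*If $\bar u$ is strict in the sense of $L^\infty$, it is strict in the sense of $L^2$. In this case, whenever $p_k\to p$ in $L^2(\Omega)$, the problems $(\mathrm P_{p_k})$ have, for large $k$, $L^2$-local minimizers converging uniformly to $\bar u$.*

*Proof.* Write $I_p=I-(p,\cdot)$. Let $y_k\to\bar y$ in $X$ be feasible with $I_p(y_k)\le I_p(\bar y)$. The state $\tilde y_k=Y(p+Qy_k)$ is the unique minimizer of
$$I_p(y)+\tfrac12\big(Q(y-y_k),y-y_k\big)$$
on the set in (3.5). It tends to $\bar y$ and is stationary for the target $p+Q(y_k-\tilde y_k)$, which tends to $p$. By Theorem 4.1(i), $\tilde u_k\to\bar u$ uniformly. For large $k$, therefore,
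$$I_p(\bar y)\le I_p(\tilde y_k)\le I_p(\tilde y_k)+\tfrac12\big(Q(\tilde y_k-y_k),\tilde y_k-y_k\big)\le I_p(y_k)\le I_p(\bar y).$$
Equality holds throughout, which proves $L^2$-local optimality. Uniqueness of the minimizer also gives $y_k=\tilde y_k$. In the strict case $\tilde y_k=\bar y$, so $y_k=\bar y$.

For the last assertion, minimize $I_{p_k}$ over the feasible states in a closed $X$-ball around $\bar y$ in which $\bar y$ is the only minimizer of $I_p$. The minimizers converge weakly to $\bar y$ and the values converge. Hence the $L^2$-norms of the controls converge, and the convergence is strong. For large $k$ the minimizers are interior to the ball, and therefore stationary. Theorem 4.1(i) completes the proof. ∎

REMARK 4.4. By [5, Theorem 4.1], the second-order sufficient condition of that paper makes $\bar u$ a strict $L^\infty$-local minimizer. Together with (4.1), it therefore gives persistence in $L^\infty$. In particular, continuous control bounds with $\alpha<\bar u<\beta$ in $\bar\Omega$ remain inactive for the perturbed minimizers.

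**5. Generic targets.**

**5.1. Statement of the result.** We call a stationary pair *regular* if it satisfies (4.1) and the strict complementarity condition $\operatorname{supp}\mu=K_0$.

THEOREM 5.1. *Assume (A1)–(A3). There are closed sets $\mathcal N_i\subset L^\infty(\Omega)$ and finite-dimensional spaces $W_i\subset C_c^\infty(\Omega)$, $i\in\mathbb N$, with the following properties.*

(a) *For every $p_0\in L^\infty(\Omega)$, the set $\mathcal N_i\cap(p_0+W_i)$ has Lebesgue measure zero in $p_0+W_i$.*

(b) *If $p\in L^\infty(\Omega)\setminus\bigcup_i\mathcal N_i$, then every stationary pair $(p,y)$ is regular. In particular, it is uniformly stable, $u\in C(\bar\Omega)$, and $y\in C^2(\Omega)$.*

REMARK 5.2. Let $\mathcal E$ be $L^\infty(\Omega)$ or $C^k(\bar\Omega)$, $0\le k\le\infty$. By (a), each $\mathcal N_i\cap\mathcal E$ is nowhere dense in $\mathcal E$, and it is shy in the sense of [14]. The targets in (b) therefore form a residual and prevalent subset of $\mathcal E$.

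For $f=L=0$, the problem is the biharmonic obstacle problem with load $p$ and hinged boundary. Thus the $C^2$ theorem of [3] holds in dimension three for generic loads. The same proof, with $X=H_0^2(\Omega)$, gives interior $C^2$ regularity for generic loads in the clamped case.

By (3.10), a pair can fail to be regular in only two ways. Either $K_0$ contains a point outside $\operatorname{supp}\mu$, or $n=3$ and $K_0$ contains a point of rank exactly two. The first possibility is handled by the following lemma.

LEMMA 5.3. *For all $M,\rho>0$ there is $r=r(M,\rho)\in(0,\rho/2)$ with the following property. Let $B_\rho(a)\subset\Omega$, and let $\phi\in C_c^\infty(B_r(a))$ be nonnegative with integral one. If two pairs in $\mathcal S_M$ satisfy*
$$\tilde p^\sharp-p^\sharp=\tau\phi,\qquad\tau>0,\qquad\mu(B_\rho(a))=\tilde\mu(B_\rho(a))=0,$$
*then $\tilde y>y$ in $\bar B_r(a)$.*

*Proof.* Put $z=\tilde y-y$. Test the difference of the equations (3.1) with a function supported in $B_\rho(a)$ and equal to one on $B_{\rho/2}(a)$. This gives $\tau\le C\|z\|_X$, with $C=C(M,\rho)$. By (3.3),
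$$(\phi,z)\ge\frac{\|z\|_X^2}{4\tau}\ge\frac{\|z\|_X}{4C}>0.$$
The oscillation of $z$ on $\bar B_r(a)$ is at most a constant times $r^{1/2}\|z\|_X$. It suffices to take $r$ small. ∎

**5.2. Active points of rank two.** In this subsection $n=3$. When an active point of rank two is fixed, we choose coordinates in which it is the origin and $\ker H(0)=\mathbb Re_3$. We write $x=(x',x_3)$, $\nabla'=(\partial_1,\partial_2)$ and $H=H(0)$. From (3.6),
$$\nabla s(x)=Hx+\big(\nabla b(x)-\nabla b(0)-D^2b(0)x\big)-\int\kappa(x,\xi)\,d\nu(\xi), \tag{5.1}$$
where
$$\kappa(x,\xi)=\frac{x-\xi}{|x-\xi|}+\frac{\xi}{|\xi|}-\Phi(\xi)x.$$
Put $\vartheta(\xi)=|\xi'|/|\xi|$. Then
$$|\kappa(x,\xi)|\le2+\frac{|x|}{|\xi|}\big(\vartheta(x)+\vartheta(\xi)\big),\qquad|\kappa(x,\xi)|\le C\frac{|x|^2}{|\xi|^2}. \tag{5.2}$$
The first bound follows from $|\Phi(\xi)x|=|x\times\xi|/|\xi|^2$. The second follows from Taylor's formula if $|\xi|\ge2|x|$, and from the first bound otherwise.

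LEMMA 5.4. *Let $(p,y)$ be stationary with $p\in L^\infty(\Omega)$. If $x_0\in K_0$ and $\operatorname{rank}H(x_0)=2$, then*
$$\sup_{t>0}\ t^{-2-\gamma}\,\nu(B_t(x_0))<\infty.$$

*Proof.* Let $x_0=0$ and $\lambda=\lambda_2(0)$. Given a small $\eta>0$, choose $\rho<1$ with $\bar B_\rho\subset\Omega$ and $\int_{B_\rho}|\xi|^{-1}d\nu\le\eta$. Replace $\nu$ by its restriction to $B_\rho$, and absorb the rest of the potential into $b$. This leaves $H$ unchanged, and $b\in C^{3,\gamma}(\bar B_{\rho/2})$.

Put $m(t)=\nu(B_t)/t\le\eta$. In this proof $C$ denotes absolute constants, while $C_\rho$ may depend on the solution and on $\rho$.

*Step 1: The angle controls the mass.* For $0<t\le\rho/2$, put
$$d_t(\xi)=|\xi+te_3|+|\xi-te_3|-2|\xi|.$$
Since $s(te_3)+s(-te_3)\ge0=s(0)$ and $H_{33}=0$,
$$\int d_t\,d\nu\le t^2\partial_3^2b(0)+C_\rho t^{3+\gamma}=t^2\int\frac{\vartheta^2}{|\xi|}\,d\nu+C_\rho t^{3+\gamma}.$$
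We have $d_t\ge0$ everywhere and $d_t\ge t$ on $B_{t/2}$. The second derivative of $t\mapsto|\xi+te_3|$ is $|\xi'|^2/|\xi+te_3|^3$. Hence
$$\Big|d_t-\frac{t^2\vartheta^2}{|\xi|}\Big|\le C\,\frac{t^4\vartheta^2}{|\xi|^3}\qquad\text{for }|\xi|\ge2t.$$
These facts give
$$m(t/2)\le C_\rho t^{1+\gamma}+C\int\vartheta^2\min\Big\{1,\frac{t^2}{|\xi|^2}\Big\}\frac{d\nu}{|\xi|}. \tag{5.3}$$

*Step 2: The mass controls the angle.* Let $x\in\operatorname{supp}\nu$ with $0<t=|x|\le\rho/2$. Then $\nabla s(x)=0$ and $|Hx|\ge\lambda t\vartheta(x)$. By (5.1) and (5.2),
$$\lambda\vartheta(x)\le C_\rho t+4m(2t)+\eta\vartheta(x)+\int_{B_{2t}}\frac{\vartheta}{|\xi|}\,d\nu+Ct\int_{2t}^\infty\frac{m(R)}{R^2}\,dR. \tag{5.4}$$

*Step 3: Absorption.* For $0<\sigma<1$, let $\omega(t)=\max\{t,\sigma\}^{7/8}$. The numbers
$$\mathcal M=\sup_{t>0}\frac{m(t)}{\omega(t)},\qquad\mathcal T=\sup_{\xi\in\operatorname{supp}\nu\setminus\{0\}}\frac{\vartheta(\xi)}{\omega(|\xi|)}$$
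are finite. Radii larger than $\rho/4$ contribute at most $C_\rho$ to either supremum. Use $\vartheta^2\le\vartheta$, and $\omega(ct)\le c^{7/8}\omega(t)$ for $c\ge1$. Then (5.3) and (5.4) yield
$$\mathcal M\le C_\rho+C\eta\mathcal T,\qquad\lambda\mathcal T\le C_\rho+C\mathcal M+3\eta\mathcal T.$$
If $\eta$ was chosen small in terms of $\lambda$, then $\mathcal T$ is bounded independently of $\sigma$. Thus $\vartheta(\xi)\le C_\rho|\xi|^{7/8}$ on $\operatorname{supp}\nu$. Inserting this into (5.3) gives $m(t/2)\le C_\rho t^{7/4}=C_\rho t^{1+\gamma}$. ∎

Fix $M,j\in\mathbb N$. We call $(p,y,x)$ a *singular triple* if $(p,y)\in\mathcal S_M^\infty$, $x\in K_0$, and
$$\lambda_3(x)=0,\qquad\lambda_2(x)\ge1/j,\qquad\nu(B_t(x))\le j\,t^{2+\gamma}\quad\forall t>0. \tag{5.5}$$
By Lemma 5.4, every active point of rank two of a pair in $\mathcal S_M^\infty$ gives a singular triple for some $j$.

Fix $R_0\in(0,1/4)$ with $8R_0<\operatorname{dist}(\Omega_M,\Gamma)$. For the rest of this subsection, the constants $C$ depend only on $M$, $j$ and the fixed data of the problem.

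LEMMA 5.5. *Let $(p,y,0)$ be a singular triple and $0<R\le2R_0$. Then*
$$|\nabla s(x)-Hx|\le C|x|^2\quad\text{on }B_{4R_0},\qquad\int_{B_R}|D^3s|^2dx\le CR^{2+\gamma}. \tag{5.6}$$
*Let $0\le\chi\le1$ be continuous, vanish on $B_{R/4}$, and equal one outside $B_{2R}$. Put*
$$s^*(x)=b(x)-\int\chi(\xi)|x-\xi|\,d\nu(\xi).$$
*Then $\|s^*\|_{C^{3,\gamma}(B_{R/8})}\le C$, and $D^2s^*(0)=H+E$ with $E\ge0$. Moreover,*
$$\begin{aligned}&|\nabla s^*(0)|\le CR^{2+\gamma},\qquad&&|\nabla's^*(0)|\le CR^{3+\gamma},\\&|E|\le CR^{1+\gamma},&&E_{33}\le CR^{3+\gamma},\qquad|\partial_3^3s^*(0)|\le CR^\gamma.\end{aligned} \tag{5.7}$$

*Proof.* Dyadic summation in (5.5) gives
$$\int_{B_{2R}}|\xi|^{-i}d\nu\le CR^{2+\gamma-i}\quad(i=0,1,2),\qquad\int_{|\xi|\ge R/4}|\xi|^{-3}d\nu\le CR^{\gamma-1}. \tag{5.8}$$
In particular, $\int|\xi|^{-2}d\nu\le C$. The first estimate in (5.6) now follows from (5.1) and (5.2). Since $\nabla s$ vanishes on $\operatorname{supp}\nu$, it implies
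$$|\xi'|\le C|\xi|^2\qquad\text{on }\operatorname{supp}\nu\cap B_{4R_0}. \tag{5.9}$$

Split $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction to $B_{2R}$, and split $P=P_1+P_2$ accordingly. The derivatives $D^3b$ and $D^3P_2$ are bounded on $B_R$. By Plancherel's theorem and the boundedness of $U$,
$$\int_{\mathbb R^3}|D^3P_1|^2dx=c\iint\frac{d\nu_1(\xi)\,d\nu_1(x)}{|x-\xi|}\le C\nu(B_{2R}).$$
This proves the second estimate in (5.6).

On $B_{R/8}$, the derivatives of the potential in $s^*$ are bounded by $C$ up to order three, and by $CR^{\gamma-1}$ in order four. This gives the $C^{3,\gamma}$ bound. Furthermore,
$$\nabla s^*(0)=-\int(1-\chi)\frac{\xi}{|\xi|}\,d\nu,\qquad E=\int(1-\chi)\Phi(\xi)\,d\nu.$$
The first four estimates in (5.7) follow from (5.8) and (5.9).

Finally, the second-order Taylor remainder of $t\mapsto|te_3-\xi|$ is bounded by $C|t|^3/|\xi|^2$. By dominated convergence, $s(te_3)=ct^3+o(|t|^3)$, where
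$$6c=\partial_3^3b(0)-\int\partial_{x_3}^3|x-\xi|\Big|_{x=0}\,d\nu(\xi).$$
Since $s\ge0$, we have $c=0$. Hence $|\partial_3^3s^*(0)|\le C\int_{B_{2R}}|\xi|^{-2}d\nu\le CR^\gamma$. ∎

Choose $\zeta\in C_c^\infty(B_3)$ equal to one on $B_2$. For $a\in\Omega_M$ and $0<r<R_0$, define
$$q(x)=\tfrac12|x-a|^2\,\zeta\Big(\frac{x-a}{r}\Big).$$
Then
$$\|\Delta q\|_{L^2}\le Cr^{3/2},\qquad|\nabla q|\le r\ \text{ and }\ D^2q=\mathrm{Id}\ \text{ on }\bar B_r(a). \tag{5.10}$$

PROPOSITION 5.6. *There is $r=r(M,j)>0$ such that the following holds for every $a\in\Omega_M$. Let $(p,y,x)$ and $(p_k,y_k,x_k)$ be singular triples with*
$$x\in\bar B_r(a),\qquad p_k^\sharp=p^\sharp-\tau_k\Delta^2q,\qquad(x_k,\tau_k)\to(x,0),\qquad(x_k,\tau_k)\ne(x,0).$$
*Then*
$$|\tau_k|+\operatorname{dist}\big(x_k-x,\ker H(x)\big)=o\big(|x_k-x|+|\tau_k|\big).$$

The perturbation adds $\tau_k$ to the vanishing eigenvalue. We must show that the resulting change of the multiplier cannot cancel this contribution. The estimate in $X^*$ is not enough by itself, because the relevant kernel $|\xi'|^2/|\xi|^3$ does not belong to $H^2$.

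*Proof.* Take $x=0$. We drop the index $k$ and mark the objects of the $k$th triple by a tilde. Put
$$\ell=|\tilde x|+|\tau|,\qquad\delta=|\tau|\,\|\Delta q\|_{L^2}\le Cr^{3/2}|\tau|.$$
We take $r$ so small that $\delta\le|\tau|\le\ell$. No constant $C$ below depends on $r$.

*Step 1: Energy estimates.* Since $\|\tau\Delta^2q\|_{X^*}\le\delta$, (3.4) applies. Multiplying test functions by a fixed cutoff, we obtain
$$\Big|\int z\,d(\tilde\nu-\nu)\Big|\le C\delta\|z\|_{H^2(\Omega)}\quad\forall z\in H^2(\Omega),\qquad\int s\,d\tilde\nu\le C\delta^2. \tag{5.11}$$
The function $\beta=\tilde b-b-\tau q$ satisfies
$$\Delta^2\beta=F(\tilde y)-F(y)+Q(\tilde y-y).$$
The right-hand side has $L^2$-norm at most $C\delta$. The functions $|x-\cdot|$, $x\in\Omega$, are bounded in $H^2(\Omega)$, so (5.11) gives $|\tilde P-P|\le C\delta$ in $\Omega$. Hence $\|\beta\|_{L^2}\le C\delta$. By interior estimates,
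$$|\nabla\beta(0)|+|D^2\beta(0)|\le C\delta. \tag{5.12}$$

Fix a smooth $0\le\chi_1\le1$ that vanishes on $B_{1/2}$ and equals one outside $B_1$. Put $\chi_R=\chi_1(\cdot/R)$. For large $k$, choose $R_*$ of the form $2^{-i}R_0$ with
$$\ell^{1/3}\le R_*<2\ell^{1/3}.$$
Define both $s^*$ and $\tilde s^*$ as in Lemma 5.5, with the same function $\chi=\chi_{R_*}$. As $|\tilde x|=o(R_*)$, the lemma applies with $R=R_*$ to $s^*$ at the origin and to $\tilde s^*$ at $\tilde x$. The difference of these functions is
$$v=\tilde s^*-s^*=\tau q+\beta-\int\chi(\xi)\,|\cdot-\xi|\,d(\tilde\nu-\nu)(\xi). \tag{5.13}$$
Since $\|\chi\Phi\|_{H^2(\Omega)}\le CR_*^{-3/2}$, we have
$$|D^2v(0)|\le C|\tau|+C\delta\ell^{-1/2}\le C\delta^{1/2}+o(\ell^{1/2}). \tag{5.14}$$

*Step 2: Two components satisfy a linear estimate.* We claim that
$$\Big|\int\chi\frac{\xi'}{|\xi|}\,d(\tilde\nu-\nu)\Big|+\Big|\int\chi\frac{|\xi'|^2}{|\xi|^3}\,d(\tilde\nu-\nu)\Big|\le C\delta. \tag{5.15}$$
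Let $A$ be the upper left $2\times2$ block of $H$, so that $|A^{-1}|\le j$. Decompose
$$\xi'=g(\xi)+w(\xi),\qquad g=A^{-1}\nabla's.$$

The function $g$ vanishes on $\operatorname{supp}\nu$. Since $s$ is nonnegative and locally bounded in $C^{1,1}$, we have $|g|^2\le Cs$ on $B_{R_0}$. Also, $\tilde\nu(B_R)\le CR^{2+\gamma}$ for $R\ge R_*$. Thus (5.11) and the Cauchy–Schwarz inequality give, for $R_*\le R\le R_0$,
$$\int_{B_R}|g|^2\,d\tilde\nu\le C\delta^2,\qquad\int_{B_R}|g|\,d\tilde\nu\le C\delta R^{1+\gamma/2}. \tag{5.16}$$

For $w$, the estimates (5.6) give
$$\|w\|_{L^\infty(B_{2R})}\le CR^2,\qquad\|D^2w\|_{L^2(B_{2R})}\le CR^{1+\gamma/2}.$$
By interpolation, the same bounds hold after $w$ is multiplied by a standard cutoff supported in $B_{2R}$ and equal to one on $B_R$.

Put $\phi_R=\chi_{R/2}-\chi_R$, which is supported in $\{R/4\le|\xi|\le R\}$. For compactly supported functions, the Gagliardo–Nirenberg inequality gives
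$$\|D^2(z_1z_2)\|_{L^2}\le C\big(\|z_1\|_{L^\infty}\|D^2z_2\|_{L^2}+\|z_2\|_{L^\infty}\|D^2z_1\|_{L^2}\big).$$
Applying this product estimate, we find
$$\Big\|\phi_R\frac{w}{|\xi|}\Big\|_{H^2}+\Big\|\phi_R\frac{|w|^2}{|\xi|^3}\Big\|_{H^2}\le CR^{\gamma/2}. \tag{5.17}$$

Now use $\xi'=w+g$ and $|\xi'|^2=|w|^2+2w\cdot g+|g|^2$. Terms containing only $w$ are estimated by (5.11) and (5.17). Terms containing $g$ have zero integral against $\nu$ and are estimated by (5.16). The result is
$$\Big|\int\phi_R\frac{\xi'}{|\xi|}\,d(\tilde\nu-\nu)\Big|+\Big|\int\phi_R\frac{|\xi'|^2}{|\xi|^3}\,d(\tilde\nu-\nu)\Big|\le C\delta R^{\gamma/2}+C\delta^2R^{-3}.$$
We have $\chi=\chi_{R_0}+\sum_R\phi_R$, where the sum is over dyadic $R$ with $2R_*\le R\le R_0$. The part with $\chi_{R_0}$ is bounded by $C\delta$, by (5.11). Summing, and using $\delta^2R_*^{-3}\le\delta^2/\ell\le\delta$, proves (5.15).

Combining (5.10), (5.12), (5.13) and (5.15), we obtain
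$$|\nabla'v(0)|\le Cr|\tau|,\qquad|\partial_3^2v(0)-\tau|\le Cr|\tau|. \tag{5.18}$$

*Step 3: Comparison of the two singular points.* Write $\tilde H=\tilde H(\tilde x)$, and let $\tilde e$ be a unit vector in its kernel with $\tilde e\cdot e_3\ge0$. By the choice of $R_*$ and $\gamma$,
$$R_*^{1+\gamma}=o(\ell^{1/2}),\qquad R_*^{3+\gamma}=o(\ell).$$
Taylor expansion of $\tilde s^*$ at $\tilde x$ gives
$$\nabla\tilde s^*(0)=\nabla\tilde s^*(\tilde x)-(\tilde H+\tilde E)\tilde x+o(\ell), \tag{5.19}$$
$$D^2\tilde s^*(0)=\tilde H+\tilde E-D^3\tilde s^*(\tilde x)\tilde x+o(\ell). \tag{5.20}$$
From (5.7), (5.14) and (5.20), we get $|\tilde H-H|\le C\delta^{1/2}+o(\ell^{1/2})$. Since $|\tilde e-e_3|\le C|H\tilde e|=C|(H-\tilde H)\tilde e|$, it follows that
$$|\tilde e-e_3|^2\le C\delta+o(\ell)=O(\ell). \tag{5.21}$$

By (5.7), the component of $\nabla\tilde s^*(\tilde x)$ orthogonal to $\tilde e$ is $o(\ell)$, and its component along $\tilde e$ is $O(R_*^{2+\gamma})$. Together with (5.21), this gives $\nabla'\tilde s^*(\tilde x)=o(\ell)$. We also have $\nabla's^*(0)=o(\ell)$. Therefore (5.19) yields
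$$\nabla'v(0)=-A\tilde x'+o(\ell).$$
By (5.18),
$$|\tilde x'|\le Cr|\tau|+o(\ell). \tag{5.22}$$

Next consider the $(3,3)$ entry of (5.20). By (5.7) and (5.21),
$$0\le\tilde H_{33}=(e_3-\tilde e)^T\tilde H(e_3-\tilde e)\le C\delta+o(\ell),$$
$$0\le\tilde E_{33}\le2\,\tilde e^T\tilde E\tilde e+2|\tilde E|\,|e_3-\tilde e|^2=o(\ell).$$
The third derivative of $\tilde s^*$ at $\tilde x$ in the direction $\tilde e$ tends to zero, and $\tilde e\to e_3$. Hence $\partial_3^3\tilde s^*(\tilde x)=o(1)$, and
$$\big|D^3\tilde s^*(\tilde x)[e_3,e_3,\tilde x]\big|\le C|\tilde x'|+o(\ell).$$
Finally, $\partial_3^2s^*(0)=E_{33}=o(\ell)$. Altogether,
$$|\partial_3^2v(0)|\le C\delta+C|\tilde x'|+o(\ell).$$
With (5.18) and (5.22), this gives $|\tau|\le Cr|\tau|+o(\ell)$. Fix $r$ with $Cr\le1/2$. Then $\tau=o(\ell)$, and (5.22) gives $\tilde x'=o(\ell)$. ∎

**5.3. Proof of Theorem 5.1.** We need the following elementary version of Sard's theorem.

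LEMMA 5.7. *Let $\Sigma\subset\mathbb R^d$. Suppose that for every $z\in\Sigma$ there is a one-dimensional subspace $T_z$ with*
$$\operatorname{dist}(\tilde z-z,T_z)=o(|\tilde z-z|)\qquad\text{as }\Sigma\ni\tilde z\to z.$$
*Then $\Sigma$ is covered by countably many Lipschitz curves. A linear function that vanishes on every $T_z$ maps $\Sigma$ onto a Lebesgue null set.*

*Proof.* Split $\Sigma$ into countably many parts with two properties. On each part, all $T_z$ make an angle of at most $1/10$ with a fixed line $T$. In addition, $\operatorname{dist}(\tilde z-z,T_z)\le|\tilde z-z|/10$ for all $z,\tilde z$ in that part. Each part is then a Lipschitz graph over a subset of $T$. Along this graph, the linear function has derivative zero at every non-isolated point. Its image is therefore null. ∎

*Step 1: A countable cover of the irregular pairs.* Fix $M\in\mathbb N$, with the associated $V$ and $Q$. We introduce two families of sets $\mathcal A\subset\mathcal S_M^\infty$.

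The first family is indexed by rational $a$ and $\rho$ with $B_\rho(a)\subset\Omega$. With $r=r(M,\rho)$ from Lemma 5.3, the set $\mathcal A$ consists of the pairs satisfying
$$\mu(B_\rho(a))=0,\qquad K_0\cap\bar B_r(a)\ne\emptyset.$$

The second family is needed only for $n=3$. It is indexed by $j\in\mathbb N$ and by $a$ in a countable dense subset of $\Omega_M$. With $r=r(M,j)$ from Proposition 5.6, the set $\mathcal A$ consists of the pairs that form a singular triple with some $x\in\bar B_r(a)$.

By (3.10) and Lemma 5.4, these sets cover all irregular pairs in $\mathcal S_M^\infty$. They are closed in $L^2(\Omega)\times X$. For the first family, this follows from weak\* convergence of the multipliers. For the second, the mass bound in (5.5) passes to the limit and forces $Z=0$ in (3.11), so the eigenvalues converge.

Put
$$\mathcal A^\sharp=\{p^\sharp:(p,y)\in\mathcal A\},\qquad\mathcal N=\{p:(p,y)\in\mathcal A\}.$$
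Both sets are closed in $L^\infty(\Omega)$, by (3.4) and compactness.

*Step 2: Each $\mathcal A^\sharp$ is null on all lines of one direction.* For the first family, take the direction $\phi$ of Lemma 5.3. If two distinct points of $\mathcal A^\sharp$ lay on such a line, one of the states would satisfy $y<\tilde y\le\psi$ on $\bar B_r(a)$. This contradicts the definition of $\mathcal A$. Each line therefore contains at most one point of $\mathcal A^\sharp$.

For the second family, take $\phi=-\Delta^2q$ and fix $\pi\in L^\infty(\Omega)$. Let $\Sigma$ be the set of $(x,\tau)\in\bar B_r(a)\times\mathbb R$ for which there is a singular triple $(p,y,x)$ with $p^\sharp=\pi+\tau\phi$. By (3.4), the pair $(p,y)$ is determined by $\tau$. Proposition 5.6 verifies the hypothesis of Lemma 5.7 with
$$T_{(x,\tau)}=\ker H(x)\times\{0\}.$$
The projection of $\Sigma$ onto the $\tau$-axis is therefore null.

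*Step 3: Return to the original target.* Put $W=V+\mathbb R\phi$ and fix $p_0\in L^\infty(\Omega)$. By Step 2 and Fubini's theorem, $\mathcal A^\sharp\cap(p_0+W)$ is null. By (3.4), the mapping
$$p^\sharp\longmapsto p=p^\sharp-Qy$$
is well defined and Lipschitz on this set. Since $Qy\in W$, its image is exactly $\mathcal N\cap(p_0+W)$. A Lipschitz mapping between spaces of the same finite dimension preserves null sets. This proves (a).

Enumerate the sets $\mathcal N$ and the spaces $W$ obtained for all $M\in\mathbb N$. Every stationary pair with a bounded target belongs to some $\mathcal S_M^\infty$. Hence (b) follows from Step 1 and Theorem 4.1(i). ∎

**5.4. Proof of Theorem 4.1(ii).** Fix an integer $M>\|p\|_{L^2}+\|p\|_{L^\infty}+\|\bar y\|_X$, and put $\lambda=\lambda_2(x_0)$. If $\pi_k-p^\sharp\to0$ in $C^\infty(\bar\Omega)$, then (3.5) produces stationary pairs
$$(p_k,y_k)=\big(\pi_k-QY(\pi_k),\,Y(\pi_k)\big).$$
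They belong to $\mathcal S_M^\infty$ for large $k$ and have the convergence properties required in the theorem. It remains to choose $\pi_k$.

*Step 1: Multipliers are concentrated on points of rank at most one.* Consider any stationary pair. Active points of rank $n$ carry no mass, by (3.10). If $n=3$, then (3.8) and Lemma 5.7 show that the active points of rank two lie on countably many Lipschitz curves. Since $U$ is finite, $\nu(B_t(x))=o(t)$ at every point. A covering argument shows that $\nu$ vanishes on such curves.

Suppose now that $\operatorname{dist}(x_0,\operatorname{supp}\mu_k)\to0$. We can then choose active points $x_k\to x_0$ with $\operatorname{rank}H_k(x_k)\le1$. Every limit $H(x_0)-Z$ in Lemma 3.3 is positive semidefinite of rank at most one. By Weyl's inequality and (3.11), $\lambda\le|Z|\le\frac12\operatorname{tr}Z$. Therefore
$$\limsup_{k\to\infty}u_k(x_k)\le\bar u(x_0)-2\lambda. \tag{5.23}$$

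*Step 2: The case $x_0\notin\operatorname{supp}\mu$.* Here $\bar u$ is continuous at $x_0$. For large $k$, take $\phi_k$ from Lemma 5.3 with $a=x_0$ and $\rho=1/k$. Put $\pi_k=p^\sharp+\tau_k\phi_k$, where $\tau_k>0$ is so small that $\tau_k\phi_k\to0$ in $C^\infty(\bar\Omega)$.

Then $\mu_k(B_{1/k}(x_0))>0$. Otherwise, Lemma 5.3 would give $y_k(x_0)>\bar y(x_0)=\psi(x_0)$. The assertion now follows from (5.23).

*Step 3: The case $x_0\in\operatorname{supp}\mu$.* Apply (5.23) to the constant sequence of pairs. It shows that $\bar u$ has $L^\infty$-distance at least $\lambda$ from every continuous stationary control.

The countably many sets $\mathcal A^\sharp$ of Section 5.3 associated with $M$ are nowhere dense in $p^\sharp+C^\infty(\bar\Omega)$. By Baire's theorem, we can choose $\pi_k\to p^\sharp$ outside their union. The resulting pairs are regular, so their controls are continuous by Theorem 4.1(i). Hence $\|u_k-\bar u\|_{L^\infty}\ge\lambda$. ∎
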